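# How Good Are Trees for Single-Sink Link Installation?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the single-sink link-installation problem, each source sends its demand to a common sink along one path, and capacity is bought in whole cables. Salman, Cheriyan, Ravi and Subramanian proved that some tree always costs at most twice the optimum, and proposed minimum-cost tree routing as a way to approximate the problem. We study how far their theorem can be improved. All our results concern a single cable type.

(1) The factor two is best possible, even in the Euclidean plane. If the total demand fits in $m$ cables, the worst ratio between the best tree and the optimum is exactly $2-1/m$. Steiner points and a small linear number of cycles do not help.

(2) In general metrics, the factor two remains best possible when trees are replaced by planar graphs, by graphs of bounded treewidth, or by any class that excludes a fixed minor.

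(3) For unit demands the factor can be improved, but not below $\mathrm e/(\mathrm e-1)\approx1.582$. We prove this lower bound in the plane, and an upper bound of $2-1/120$ in every metric.

**Keywords:** Capacitated Network Design, Buy-at-Bulk, Tree Routing, Lower Bounds

**AMS Subject Classification:** 68R10, 90B10, 90C27, 05C83

## 1 Introduction

### 1.1 The problem

A carrier must connect its customers to one exchange, using leased lines of a standard size. It would like the network to be a tree, because each switch can then forward all its traffic to one neighbor. Trees have one drawback: streams that have met can never be separated. Suppose that a large customer almost fills a line, and that the line passes many small customers. A general network can use the spare room again and again, by picking up a little traffic and soon handing it to another line. A tree can use the spare room only once. How much can this cost the carrier?

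Salman, Cheriyan, Ravi and Subramanian [SCRS 01, Theorem 3.2] showed that the loss is at most a factor of two, for any set of cable types with economies of scale. They gave an instance whose only optimal solution contains a cycle, but no matching lower bound. Their first open problem is to approximate the best tree as a substitute for the best network. We determine the worst-case loss of this substitution.

In their model any two nodes may be joined directly, at their shortest-path distance. A tree can therefore bypass any node, and a lower bound cannot rely on a bottleneck in the input graph. Our examples rely on the rounding of loads to whole cables.

### 1.2 Our results

There is one cable type throughout, of capacity $u$, and $D$ denotes the total demand.

We first show that the worst ratio between the best tree and the optimum is exactly $2-1/\lceil D/u\rceil$ (Lemma 2.1 and Theorem 3.1). The examples lie in the plane and have two demand values. For each $\lceil D/u\rceil$ and each $\epsilon>0$, beating the ratio by $\epsilon$ on these examples requires $\Omega(n)$ independent cycles, where $n$ is the number of nodes.

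One might hope for a better structure theorem with a larger class of networks, such as those of bounded treewidth. In general metrics, no class that excludes a fixed minor gives a factor below two (Theorem 4.1). Hence no algorithm whose outputs lie in such a class has a performance guarantee below two, whatever its running time.

Both constructions use sources that almost fill a cable, so we also consider unit demands. A different example in the plane gives the lower bound $\mathrm e/(\mathrm e-1)$ (Theorem 5.1). Here the factor two is not tight: in every metric, some tree costs at most $2-1/120$ times the optimum (Theorem 6.1). We do not determine the exact constant for unit demands.

### 1.3 Previous work

Constant-factor approximations for several cable types were found by Guha, Meyerson and Munagala [GMM 09], and improved in later work including [Tal 02, GR 10]. Hassin, Ravi and Salman [HRS 04] treat one cable type, and Czumaj et al. [CCG+ 11] give approximation schemes for geometric variants. We know of no earlier proof that the factor in [SCRS 01, Theorem 3.2] is tight, and of no improvement by an absolute constant for unit demands.

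For concave edge costs some optimal solution is a tree [Z 68], so the gap studied here comes entirely from the staircase cost. The closest earlier examples are those of Khuller, Raghavachari and Young [KRY 95] and of Foos, Held and Spitzley [FHS 23]. They compare trees with separate connectivity and shortest-path bounds, rather than with a feasible network. Goyal, Olver and Shepherd [GOS 11] separate routing models for uncertain demands, whereas our demands are fixed.

We borrow several tools. Lemma 2.1 refines the shortest-path argument of [SCRS 01]. Section 4 uses Stallings' folding of graphs [Sta 83], and a contraction argument familiar from work on girth and minors [Tho 83]. The potential in Section 5 is the exponential function used in online matching [KP 00, MSVV 07], extended periodically as in the theory of Gomory and Johnson [GJ 72]. Section 6 uses tour partitioning [HR 85], and rounds flows by groups in the manner of Shmoys and Tardos [ST 93].

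## 2 Preliminaries

### 2.1 Formalizing the problem

An instance consists of $n$ nodes in a metric space, which is either the plane or the shortest-path metric of a graph. One node is the sink $t$. Some of the others are sources, with positive integer demands $dem_v$. A cable has integer capacity $u$ and costs 1 per unit length.

A *solution* gives each source a simple path to $t$, its *route*, in the complete graph on the nodes. The *graph* of the solution is the union of the routes. The length $\ell_e$ of an edge is the distance between its ends, and its *load* $f_e$ is the total demand routed through it. The cost is
$$\sum_e \ell_e\lceil f_e/u\rceil .$$
Let $C^*$ be the minimum cost of a solution, and $C_T$ the minimum cost of a solution whose graph is a tree. We write $\ell(F)$ for the total length of a graph $F$. The *cycle rank* of a connected graph is $|E|-|V|+1$.

Our lower bounds also hold for *extended solutions*. These may use additional nodes at arbitrary points of the space, including several nodes at the same point. The solutions that we construct use only input nodes.

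### 2.2 Routing on a shortest-path tree

Fix an optimal solution. Let $N$ be the multigraph with one edge for each installed cable, so that $\ell(N)=C^*$. We spread the loads so that each edge of $N$ carries at most $u$. Let $d(v)$ be the distance from $v$ to $t$ in $N$, let $\beta$ be the total length of the bridges of $N$, and put
$$B=\frac1u\sum_v dem_v\, d(v).$$
The route of $v$ has length at least $d(v)$, so $B\le C^*$.

**Lemma 2.1** *Let $m=\lceil D/u\rceil$. Then*

*(a) $C_T\le(2-1/m)C^*$;*

*(b) $C_T\le B+(1-1/u)C^*$;*

*(c) $C_T\le 2C^*-\beta$.*

**Proof:** Route on a shortest-path tree of $N$ rooted at $t$, and let $a_e$ be the resulting loads. Then $\sum_e\ell_ea_e/u=B$. Part (b) follows from $\lceil a/u\rceil\le(a+u-1)/u$.

A bridge has the same load in the tree as in the optimal solution, so it needs one cable. Subtracting the bridge terms from $B\le\sum_{e\in N}\ell_ef_e/u$ shows that the other edges contribute at most $C^*-\beta$ to $B$. The tree therefore costs at most $\beta+2(C^*-\beta)$, which is (c).

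For (a), consider a level $y>0$ that is not a value of $d$. Suppose that $k=k(y)\ge1$ edges of $N$ have one end above this level and one below. The sources above it have total demand at most $u\min\{k,m\}$, and each of their tree routes crosses the level once. So the number of cables that the tree needs across the level is at most
$$\min\{k,m\}+k-1\le(2-1/m)k .$$
The length of a tree edge equals the difference of the levels of its ends, and $\int k(y)\,dy\le\ell(N)$. Integrating over $y$ gives (a). □

### 2.3 A window lower bound

Take $q$ points on a horizontal line, with consecutive points at distance $\sigma$. Their *window* is the open rectangle of width $q\sigma$ and height $2q\sigma$ centered at their centroid.

**Lemma 2.2** *If a finite union of line segments connects $k$ of the $q$ points to the boundary of the window, then its length inside the window is at least $(k-1)\sigma$.*

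**Proof:** Follow a path from each of the $k$ points until it first meets the boundary. A path that ends on the top or bottom side has length at least $q\sigma$, and we are done. Otherwise, say that $k_1$ paths end on the left side and $k_2$ on the right. Their horizontal projections cover at least $(k_1-\frac12)\sigma$ at the left end of the window and $(k_2-\frac12)\sigma$ at the right end. Two intervals of these lengths do not overlap, since $k_1+k_2\le q$. □

## 3 Euclidean case: the factor two is tight

In this section we match Lemma 2.1(a). Trees are the solutions of cycle rank zero.

**Theorem 3.1** *For every integer $m\ge2$ and every $\epsilon>0$ there is a $\delta>0$ with the following property. There are instances in the plane with arbitrarily large $n$, one cable type, two demand values and $\lceil D/u\rceil=m$, in which every extended solution of cycle rank at most $\delta n$ costs at least $(2-1/m-\epsilon)C^*$.*

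### 3.1 A lower bound for solutions with few cycles

The next lemma holds in any metric. It says that a solution with few cycles pays separately for moving the large demands and for connecting the small ones.

**Lemma 3.2** *Suppose that $A$ sources are heavy, with demand $u-s$, where $s\ge1$ and $As<u$. Suppose that the others are light, with demand 1. Consider an extended solution of cost $C$ and cycle rank $r$, and let $q\ge1$. Its graph has a connected subgraph $Z$ that contains $t$ and all but at most $(A+2rq)s$ light sources, such that*
$$(1+1/q)\,C\ \ge\ \ell(Z)+\sum_{v\text{ heavy}}dist(v,t).$$

**Proof:** Let edge $e$ carry $a_e$ heavy and $b_e$ light sources, so that its load is $a_eu+b_e-a_es$. Since $a_es<u$, it needs at least $a_e$ cables. If $b_e>a_es$, it needs at least $a_e+1$.

Mark $e$ if $b_e>a_es$ or $a_e>q$. The edges with $a_e>q$ have total length at most $C/q$. Hence
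$$C\ \ge\ \sum_e a_e\ell_e+\ell(\text{marked edges})-C/q .$$
Let $Z$ be the component of $t$ in the graph of marked edges. The stated inequality follows.

Now delete the nodes of $Z$ from the graph of the solution, and consider the remaining components. Every edge joining one of them to $Z$ is unmarked.

If a component is joined to $Z$ by a single edge $e$, then the routes through $e$ are exactly those that start in the component. As $b_e\le a_es$, all such components together contain at most $As$ light sources.

Let the other components be joined to $Z$ by $k_1,k_2,\ldots\ge2$ edges. Then $\sum_i(k_i-1)\le r$, so there are at most $2r$ of these edges. Each carries at most $qs$ light sources, so these components contain at most $2rqs$ light sources. □

### 3.2 The example

Choose integers $K\ge q\ge m$, and put
$$s=q^2,\qquad L=Ks,\qquad u=n_0=mL .$$
The sink is the origin. For $i=0,\ldots,m-1$, *lane* $i$ consists of light sources at the points $(x,2qi)$, $x=1,\ldots,L$. For each $i\ge1$ there is also a heavy source of demand $u-s$ at $(L+1,2qi)$. There are $n_0$ light sources, and $n=n_0+m\le2n_0$. The total demand is $mu-(m-1)s$, so $\lceil D/u\rceil=m$.

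**Proof of Theorem 3.1:** We first give a cheap solution. Each heavy source goes left through its lane and then directly to $t$. Each light source goes left until its abscissa is 1 modulo $s$. It then goes down through the nodes of that column to lane 0, and along lane 0 to $t$.

An edge used by a heavy source carries fewer than $s$ light sources. Any other edge has load at most $n_0=u$. So one cable suffices everywhere, and
$$C^*\le mL+2qm^2+2qmK\le(1+4/q)\,n_0 .$$

Put $\delta=1/(2q^4)$, and consider an extended solution of cost $C$ and cycle rank $r\le\delta n\le n_0/q^4$. The subgraph $Z$ of Lemma 3.2 misses at most $ms+2rq^3\le3n_0/q$ light sources.

Cut the lanes into runs of $q$ consecutive sources. Their $n_0/q$ windows are disjoint and do not contain $t$. Lemma 2.2 therefore gives $\ell(Z)\ge(1-4/q)n_0$. The distances from the heavy sources to $t$ sum to at least $(m-1)L=(1-1/m)n_0$. Hence
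$$\frac{C}{C^*}\ \ge\ \frac{2-1/m-4/q}{(1+1/q)(1+4/q)} .$$
Take $q$ large in terms of $m$ and $\epsilon$. Any $K\ge q$ is allowed, so $n$ can be arbitrarily large. □

## 4 Networks with an excluded minor

The cheap solution in Section 3 has many cycles, but it is essentially a grid. In general metrics, cheap solutions can be forced to contain every fixed graph as a minor.

**Theorem 4.1** *For every integer $h\ge4$ and every $\epsilon>0$ there is an instance in a graph metric, with one cable type and two demand values, in which every extended solution whose graph has no $K_h$ minor costs at least $(2-\epsilon)C^*$.*

The idea is to lay out the lanes in a graph of large girth. Short cycles of a solution are then useless and can be folded away. If the solution excludes a minor, few cycles survive, and Lemma 3.2 applies.

We use two classical facts.

- For every $h$ there is an integer $c\ge1$ such that every simple graph with $p$ nodes and no $K_h$ minor has at most $cp$ edges [Mad 67].
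- For all $k,g\ge3$ there is a finite $k$-regular graph of girth at least $g$ [ES 63].

### 4.1 The example

Choose an integer $q\ge2$, and put
$$R=cq^3,\qquad g=8R+3,\qquad K=g+1,\qquad M=qK .$$
Let $G_0$ be a $2M$-regular graph of girth at least $g$, with $p$ nodes. Orient it along Euler tours, so that all in-degrees and out-degrees equal $M$.

The input graph $G$ has unit-length edges and is built as follows.

- There is a *hub* $(v,j)$ for each node $v$ of $G_0$ and each $j=0,\ldots,K$.
- For each arc $vw$ and each $j\ge1$, a *lane* of $q+1$ edges joins $(v,j)$ to $(w,j-1)$. Its $q$ inner nodes are light sources.
- Each hub $(v,0)$ is joined to $t$ by its own path of $g$ edges.
- Each hub $(v,K)$ has $M$ pendant neighbors, which are heavy sources of demand $u-q$.

There are $A=pM$ heavy sources and $n_0=AKq$ light sources. We set $u=n_0$.

The girth of $G$ is at least $g$. Indeed, a cycle through $t$ has at least $2g$ edges, and any other cycle projects to a closed walk in $G_0$ without backtracking.

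Every heavy source is at distance $1+K(q+1)+g=K(q+2)$ from $t$. Since in-degrees equal out-degrees, the heavy sources can descend to $t$ so that each lane is used by exactly one of them. Give each its own cable. This cable has room to take the light sources of each lane to the lower hub of that lane. From each of the $pK$ hubs with $j<K$, lay one more cable to $t$ for the light sources delivered there. Thus
$$C^*\le(A+pK)K(q+2)=(1+1/q)(1+2/q)\,n_0. \tag{1}$$

### 4.2 Removing short cycles

**Lemma 4.2** *If an extended solution has cost $C\le2n_0$ and no $K_h$ minor, then there is an extended solution of cost at most $C$ and cycle rank at most $3n_0/q^3$.*

**Proof:** Contract the edges of length zero, and subdivide every other edge along a shortest path of $G$. The resulting multigraph $\Gamma$ is connected and has no $K_h$ minor. It has a map to $G$ that takes edges to edges. It has at most $C$ edges, so its number of nodes is between $n_0$ and $3n_0$.

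*Step 1: short cycles span most of the cycle space.* We take cycle spaces over $GF(2)$, and call a cycle *short* if it has fewer than $g$ edges.

Choose a maximal set of centers in $\Gamma$ at pairwise distances greater than $2R$. Breadth-first search from all centers at once partitions the nodes into trees of depth at most $2R$. Each tree contains the ball of radius $R$ around its center, and so has at least $R$ nodes. There are thus at most $3n_0/R$ trees. Contracting them gives a minor of $\Gamma$, so at most $3cn_0/R=3n_0/q^3$ pairs of trees are adjacent.

Let $\Gamma_1$ consist of the trees and one edge for each adjacent pair. Its cycle rank is at most $3n_0/q^3$. Every other edge of $\Gamma$ forms, together with edges of $\Gamma_1$, a cycle of at most $8R+2$ edges. So the cycle space of $\Gamma$ is spanned by that of $\Gamma_1$ and by short cycles.

*Step 2: folding.* Suppose that two distinct edges $zz'$ and $zz''$ have the same image in $G$. Identify the two edges, and identify $z'$ with $z''$.

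This induces a surjection of cycle spaces. To see this, take an even subgraph of the new graph and choose a preimage of each of its edges. Only $z'$ and $z''$ can have odd degree in the result. If they do, add the edges $zz'$ and $zz''$ modulo 2; their images cancel.

Repeat until no fold is possible, and call the result $\Gamma_2$. A cycle of $\Gamma_2$ maps to a closed walk in $G$ without backtracking, so $\Gamma_2$ has no short cycle. A short cycle of $\Gamma$ maps to an even subgraph of $\Gamma_2$ with fewer than $g$ edges, which must be empty. By Step 1 and surjectivity, $\Gamma_2$ has cycle rank at most $3n_0/q^3$.

The routes map to walks in $\Gamma_2$. Shorten them to simple paths and discard what is unused. The load of an edge is at most the sum of the loads of its preimages. Since $\lceil f/u\rceil$ is subadditive in $f$, the cost is at most $C$. □

**Proof of Theorem 4.1:** Let an extended solution with no $K_h$ minor have cost $C$. If $C\le2n_0$, apply Lemma 4.2 and then Lemma 3.2 with $s=q$. The subgraph $Z$ misses at most $Aq+6n_0/q\le7n_0/q$ light sources. Distinct nodes of $G$ are at distance at least 1, so $\ell(Z)\ge(1-7/q)n_0$. The distances from the heavy sources to $t$ sum to at least $n_0$. Hence
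$$(1+1/q)\,C\ge(2-7/q)\,n_0 .$$
This also holds when $C>2n_0$. Compare with (1) and take $q$ large. □

## 5 Unit demands: a lower bound

With unit demands a tree can choose how much room to leave in each cable, and Lemma 3.2 is of no use. We now let the number of lanes grow toward the sink, so that a tree must keep starting new cables.

**Theorem 5.1** *For every $\epsilon>0$ there is an instance in the plane, with one cable type and unit demands, in which every extended solution whose graph is a tree costs at least $\left(\frac{\mathrm e}{\mathrm e-1}-\epsilon\right)C^*$.*

### 5.1 The example

Choose integers $K,q\ge2$, and let $u$ be a multiple of $q\cdot K!$. The sink is the origin. There are nodes without demand at $z_k=(1/k,0)$, for $k=1,\ldots,K+1$.

For $k=1,\ldots,K$, *stage* $k$ is the strip $\frac1{k+1}<x<\frac1k$. It is crossed by $k$ horizontal lanes, at heights $iq/u$ for $i=0,\ldots,k-1$. Divide each lane into $u/k$ intervals of length
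$$\sigma_k=\frac1{u(k+1)},$$
and put a source at the midpoint of each interval. Every stage then has $u$ sources. Cut the lanes into runs of $q$ consecutive sources. The windows of these runs are disjoint, and each lies in the strip of its stage.

Consider the following solution. The $(k-1)u$ sources of the earlier stages arrive at $z_k$ and are divided equally among the $k$ lanes. Each lane adds its own $u/k$ sources and delivers exactly $u$ to $z_{k+1}$. It needs one cable, of length at most $\frac1{k(k+1)}+2Kq/u$. Finally, $K$ cables join $z_{K+1}$ to $t$. With $L_K=\sum_{k=1}^K\frac1{k+1}$, we obtain
$$C^*\le L_K+1+2K^3q/u. \tag{2}$$

### 5.2 A potential lower bound

Let $\theta=u/(u-1)$ and $\rho_u=\theta^u/(\theta^u-1)$. Note that $\rho_u\to\mathrm e/(\mathrm e-1)$ as $u\to\infty$. For integers $j\ge0$ and $0\le b\le u$, define
$$\phi(ju+b)=j+\frac{\theta^b-1}{\theta^u-1}.$$
For $a\ge1$, put
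$$\psi(a)=\lceil a/u\rceil-\phi(a)\in[0,1),\qquad \gamma(a)=u\,(\phi(a)-\phi(a-1)).$$

**Lemma 5.2** *The function $\phi$ is increasing and superadditive. For $a\ge1$ we have $\psi(a)+\gamma(a)=\rho_u$. For $1\le i\le\min\{a,q\}$ we have*
$$\phi(a)-\phi(a-i)\ge\frac iu\left(1-\frac qu\right)\gamma(a).$$

**Proof:** Monotonicity is clear. Since $\phi(a+u)=\phi(a)+1$, it suffices to check superadditivity for $a,b\in[0,u]$, where $\phi$ is convex. If $a+b\le u$, then $\phi(a)+\phi(b)\le\phi(0)+\phi(a+b)$. Otherwise, $\phi(a)+\phi(b)\le\phi(u)+\phi(a+b-u)$. Both right sides equal $\phi(a+b)$.

For $a=ju+b$ with $1\le b\le u$, direct calculation gives
$$\psi(a)=\frac{\theta^u-\theta^b}{\theta^u-1},\qquad\gamma(a)=\frac{\theta^b}{\theta^u-1}.$$
Their sum is $\rho_u$. The second formula also shows that $\gamma(a-1)\ge(1-1/u)\gamma(a)$ for $a\ge2$, which gives the last claim. □

Now take a tree solution of cost $C$, directed toward $t$. Subdivide its edges where they enter or leave windows. For a node $z\ne t$ with outgoing edge $e$, let
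$$\pi(z)=\phi(f_e)-\sum_{e'\text{ entering }z}\phi(f_{e'}).$$
By Lemma 5.2, $\pi(z)\ge0$. Write $|z|$ for the distance from $z$ to the origin. An edge from $y$ to $z$ has length at least $|y|-|z|$. Hence $\sum_e\ell_e\phi(f_e)\ge\sum_{z\ne t}|z|\pi(z)$, and
$$C\ \ge\ \sum_e\ell_e\,\psi(f_e)+\sum_{z\ne t}|z|\,\pi(z). \tag{3}$$

All terms of (3) are nonnegative. A nearly empty cable pays in the first sum, and a nearly full cable that picks up a source pays in the second. The next lemma shows that no combination of the two is cheap.

**Lemma 5.3** *Let $W$ be a window of stage $k$. The nodes in $W$ and their outgoing edges contribute at least $\sigma_k\big((1-q/u)\,q\rho_u-1\big)$ to (3).*

**Proof:** For each of the $q$ sources $v$ in $W$, let $Q_v$ be its route up to the first node on the boundary of $W$. Choose an edge $e_v$ of $Q_v$ that minimizes $\psi(f_e)$. By Lemma 5.2, it also maximizes $\gamma(f_e)$. Call these two values $\psi_v$ and $\gamma_v$.

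*Edges.* Let $0<y<1$. Each source with $\psi_v>y$ is connected to the boundary by edges with $\psi(f_e)>y$. By Lemma 2.2, these edges have length at least $\sigma_k(|\{v:\psi_v>y\}|-1)$ inside $W$. Integrating over $y$, the edges contribute at least
$$\sigma_k\Big(\sum_v\psi_v-1\Big). \tag{4}$$

*Nodes.* Let $U_v$ be the part of $Q_v$ from $v$ to the tail of $e_v$. Let $U$ be a component of the union of these paths, and let $e$ be the edge leaving its root.

We claim that $\gamma(f_e)\ge\gamma_v$ for every source $v$ in $U$. If $e_v\ne e$, then $e_v$ is an edge of $U$, and so it lies on some $U_{v'}$. Then $\gamma_{v'}\ge\gamma_v$, and $e_{v'}$ comes strictly after $e_v$ on the way to $t$. Repeating this step leads to $e$, which proves the claim.

Suppose that $U$ contains $i$ sources. The edges entering $U$ have total load $f_e-i$. By telescoping and Lemma 5.2,
$$\sum_{z\in U}\pi(z)\ \ge\ \phi(f_e)-\phi(f_e-i)\ \ge\ \frac{1-q/u}{u}\sum_{v\in U}\gamma_v .$$
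Every node in $W$ has $|z|\ge1/(k+1)=u\sigma_k$. So the nodes contribute at least $\sigma_k(1-q/u)\sum_v\gamma_v$. Add this to (4), and use $\psi_v+\gamma_v=\rho_u$. □

**Proof of Theorem 5.1:** Stage $k$ has $u/q$ windows. Summing Lemma 5.3 over all windows gives
$$C\ge\big((1-q/u)\rho_u-1/q\big)L_K .$$
Since $L_K\to\infty$, the theorem follows from (2) by taking first $K$ and $q$, and then $u$, large enough. □

## 6 Unit demands: beating the factor two

**Theorem 6.1** *In every metric, an instance with one cable type and unit demands satisfies $C_T\le(2-\frac1{120})\,C^*$.*

We use $N$, $d$, $B$ and $\beta$ from Subsection 2.2. Let $S=2C^*-C_T$ and $\eta=C^*-B\ge0$. By Lemma 2.1,
$$\eta+C^*/u\le S,\qquad\beta\le S. \tag{5}$$
We must show that $S\ge C^*/120$.

The proof builds two trees. The first collects the sources along walks in $N$. If it saves little, then the sources lie in groups that are cheap to visit again. The second tree uses these groups to put a random load on each cable at the start of its journey.

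### 6.1 From paths to trees

**Lemma 6.2** *Partition the sources into groups of size at most $u$, and give them real weights $\omega(v)$. Then $N$ has edge-disjoint simple paths $P_1,P_2,\ldots$ to $t$, starting at sources $o_1,o_2,\ldots$ in distinct groups, such that $\sum_i\omega(o_i)\ge\frac1u\sum_v\omega(v)$.*

**Proof:** Add a root, a node for each group, arcs from the root to the groups, and arcs from each group to its members. Give all these arcs and all edges of $N$ capacity 1. The optimal solution, scaled by $1/u$, gives a feasible flow from the root to $t$ with $1/u$ on the arc into each source $v$. Give that arc weight $\omega(v)$. By integrality of flows, some integral flow has at least the same weight. Decompose it into paths and discard cycles. □

Given such paths, we add the trivial path $P_0=\{t\}$. Let $H$ be the spanning subgraph of $N$ formed by the edges on no path. Since $N$ is connected, each component of $H$ meets a path. We can therefore make the paths visit every node by inserting closed detours of total length $2\ell(H)$. We call these the *basic detours*.

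A *plan* is a set of walks in $N$ that end at $t$, in which each source is *collected* at one visit by one walk. Consider a step of length $\ell$ from $y$ to $z$. Put $\Delta=d(y)-d(z)$, so that $|\Delta|\le\ell$. If the walk has collected $a$ sources before this step, put $\lambda=(a\bmod u)/u$.

**Lemma 6.3** *For every plan, $C_T\le B+\sum_{\text{steps}}(\ell-\lambda\Delta)$.*

**Proof:** Cut the sources of each walk, in order of collection, into *full blocks* of $u$ sources and at most one final *partial block*. Join the sources of each block by a path in that order, and join the last one directly to $t$. This gives a tree with all loads at most $u$. Its cost is at most the length of the walks plus the sum of $d(v)$ over the last sources $v$ of full blocks.

Along a walk, $\lambda$ rises by $1/u$ at each source, and also falls by 1 when a block becomes full. Since $d(t)=0$, summation by parts shows that the sum over last sources equals $B-\sum\lambda\Delta$. □

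### 6.2 The first tree

Apply Lemma 6.2 with singleton groups and $\omega=d$, and insert the basic detours. Collect each source at any one visit. The paths have total length at least $B$, so the walks have total length at most $2C^*-B=C^*+\eta$. Also, $\sum\Delta\ge B$.

Let $\Lambda=\sum\lambda\ell$. Since $\ell-\lambda\Delta\le2\ell-\Delta-\lambda\ell$, Lemma 6.3 gives $C_T\le2C^*+2\eta-\Lambda$. By (5),
$$\Lambda\le3S. \tag{6}$$

From now on, "block" refers to this plan. The *end* of a full block is its last source, and the end of a partial block is the final node $t$ of its walk. For a source $v$, let $\tau(v)$ be the length of the walk from $v$ to the end of its block. The *pool* of $v$ consists of the sources after $v$ in its block. Let $\mu(v)$ be the size of the pool divided by $u$. Counting each step once for each source in the current block gives
$$\frac1u\sum_v\tau(v)=\Lambda. \tag{7}$$

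Let $\bar\mu=(u-1)/(2u)$, and consider a block with end $z$. Then $\sum_v(\mu(v)-\bar\mu)\,d(z)=0$, where the sum is over the block. For a full block this holds because $\bar\mu$ is the mean of $\mu$, and for a partial block because $d(z)=0$. Moreover, $|\mu(v)-\bar\mu|\le\frac12$ and $|d(v)-d(z)|\le\tau(v)$. By (5), $\bar\mu B\ge(C^*-S)/2$. Summing over the blocks and using (6) and (7), we get
$$\frac1u\sum_v\mu(v)d(v)\ \ge\ \bar\mu B-\frac\Lambda2\ \ge\ \frac{C^*}2-2S. \tag{8}$$

### 6.3 The second tree

Apply Lemma 6.2 again, with the blocks as groups and with
$$\omega(v)=8d(v)+\tfrac12\mu(v)d(v)-6\tau(v).$$
The symbols $P_i$, $o_i$ and $H$ now refer to these new paths. By (6), (7) and (8),
$$\sum_i\omega(o_i)\ge8B+C^*/4-19S. \tag{9}$$
Among all systems of edge-disjoint paths from the $o_i$ to $t$, choose one of minimum total length. For $i\ge1$, let $\kappa_i$ be the distance in $N$ from $o_i$ to the nearest other path, possibly $P_0$.

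**Lemma 6.4** $\sum_i\kappa_i\le\beta+2\ell(H)$.

**Proof:** Call a component of $H$ *private* if it meets only one path, and *shared* otherwise. Let $w_i$ be the first node of $P_i$ in a shared component. It exists because $t$ lies on $P_0$.

Let $e$ be an edge of $P_i$ before $w_i$. Let $X$ be the union of the components of $H$ that meet $P_i$ before $e$. All of them are private. If none of them meets $P_i$ after $e$, then $e$ is the only edge of $N$ leaving $X$, and so it is a bridge. Otherwise $e$ lies between the first and last visits of $P_i$ to some private component $Y$. By minimality, that part of $P_i$ has length at most $\ell(Y)$. So the parts of the paths from $o_i$ to $w_i$ have total length at most $\beta$ plus the length of the private components.

In a shared component $Y$, mark the first node of each path that meets it. A closed walk of length $2\ell(Y)$ orders these marks cyclically, and the mark following that of $P_i$ belongs to another path. So the distances from those $w_i$ that lie in $Y$ to other paths sum to at most $2\ell(Y)$. Adding the two bounds proves the lemma. □

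**Proof of Theorem 6.1:** Insert the basic detours into the paths. For each $i\ge1$, insert two more closed detours, each of which visits the whole pool of $o_i$:

- one at the very start of $P_i$, of length $2\tau(o_i)$;
- one on the other path nearest to $o_i$, of length $2\kappa_i+2\tau(o_i)$.

These pools are disjoint, because the $o_i$ lie in distinct blocks. Choose independent integers $X_i$, uniform on $\{0,\ldots,u\mu(o_i)\}$. Collect $X_i$ sources of the pool on the first detour, and the rest on the second. Collect each source outside these pools at some fixed visit.

Consider a step along $P_i$ itself. The number of sources collected before it is $X_i$ plus a quantity independent of $X_i$. The values of $X_i$ are distinct modulo $u$, so $E[\lambda]\ge\mu(o_i)/2$. We have $\ell-\lambda\Delta\le2\ell-\Delta-\lambda\ell$ and $\ell(P_i)\ge d(o_i)$. So the expected contribution of these steps to the sum in Lemma 6.3 is at most
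$$2\ell(P_i)-d(o_i)-\tfrac12\mu(o_i)d(o_i).$$

On a closed detour, the total increase of $d$ is at most half the length. A detour therefore contributes at most $3/2$ times its length. By Lemma 6.4, all detours together contribute at most
$$3\Big(\ell(H)+\sum_i\kappa_i+2\sum_i\tau(o_i)\Big)\le9\ell(H)+3\beta+6\sum_i\tau(o_i).$$

Add these bounds, substitute $\ell(H)=C^*-\sum_i\ell(P_i)$, and use $\ell(P_i)\ge d(o_i)$ once more. Lemma 6.3, followed by (9) and (5), gives
$$\begin{aligned}
C_T&\le B+9C^*+3\beta-\sum_i\omega(o_i)\\
&\le2C^*+7\eta+3\beta+19S-C^*/4\\
&\le2C^*+29S-C^*/4 .
\end{aligned}$$
Since $C_T=2C^*-S$, we conclude that $S\ge C^*/120$. □

## 7 Open problems

For unit demands and one cable type, the worst ratio between the best tree and the optimum lies between $\mathrm e/(\mathrm e-1)$ and $2-1/120$. We have not optimized the upper bound, and the lower bound may be the true value. We also do not know whether a bound below two holds for unit demands with an arbitrary set of cable types.

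Theorem 4.1 relies on metrics of large girth. It leaves open whether every instance in the plane has a $(1+\epsilon)$-optimal solution whose treewidth depends only on $\epsilon$.
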